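# An inexact ADMM applied to subanalytic convex optimization: finite length and doubled convergence exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonergodic rates are derived for the inexact ADMM of Hager and Zhang on separable convex problems that have a KKT pair but need not satisfy a Lipschitz error bound. The penalty is fixed, and each subproblem is solved exactly or by a fixed number of accelerated gradient steps. If the data are definable in an o-minimal structure, the smallest KKT error in $k$ iterations is $O(1/k)$, in place of the general bound $O(1/\sqrt k)$. If the data are subanalytic, as in total variation imaging and semidefinite programming, every run has finite length. In that case a Hölder error bound with exponent $\gamma<1$ gives convergence of the iterates at the rate $O(k^{-\gamma/(1-\gamma)})$, which doubles the exponent known for splitting methods. When the KKT pair is unique and $\gamma$ is the best exponent, this is the exact worst-case order for every number of inner steps. The upper bounds extend to averaged maps with definable or subanalytic graphs, respectively. All constants depend on the problem.

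## 1. Introduction

The problem studied in this paper is

$$
\min\ \Phi(x)=\sum_{i=1}^m f_i(x_i)+h_i(x_i)\quad\text{subject to}\quad Ax=\sum_{i=1}^m A_ix_i=b, \tag{1.1}
$$

where all spaces are finite dimensional. Each $f_i$ is convex with a $\zeta_i$-Lipschitz gradient, $\zeta_i>0$, and each $h_i$ is proper, closed, and convex. No rank condition is placed on the $A_i$. The KKT error of a primal/dual pair $w=(x,\lambda)$ is

$$
K(w)=\|Ax-b\|+\sum_{i=1}^m\big\|x_i-\operatorname{prox}_{h_i}\big(x_i-\nabla f_i(x_i)-A_i^{\mathsf T}\lambda\big)\big\| .
$$

We assume that the set $\mathcal W^*=\{w:K(w)=0\}$ is nonempty, and we write $\Phi^*$ for the optimal value.

The alternating direction method of multipliers (ADMM) [12] extends to any number of blocks when a back substitution step is added [16]. Hager and Zhang [15] combined this step with an accelerated gradient method for the subproblems. For the resulting algorithm, I-ADMM, they proved an $O(1/k)$ rate for averaged iterates. Their rates for the iterates themselves require strong convexity or a Lipschitz error bound. The latter is verified in [15] for piecewise polyhedral data, while the experiments use isotropic total variation, which is not polyhedral. This leaves open how fast the iterates converge on such problems, and whether inexactness changes that speed.

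For general monotone inclusions, the proximal point method has residual $O(1/\sqrt k)$ [4]. This order is tight over the problem class [14], and the exponent is tight for a single splitting problem in infinite dimensions [7]. Lower bounds for ADMM on instances that depend on the iteration count are given in [5]. A residual of order $1/k$ can be obtained by changing the algorithm, for instance by anchoring [22]. Local linear rates under additional regularity are known for conic programs [8] and for isotropic total variation [13].

Without such regularity, subanalytic problems still satisfy a Hölder error bound

$$
\operatorname{dist}(w,\mathcal W^*)\le C\,K(w)^\gamma \tag{1.2}
$$

on bounded sets, for some $\gamma\in(0,1)$. From bounds of this type, Li and Mordukhovich [20] (proximal point method) and Borwein, Li, and Tam [3] (averaged maps) derive the rate $O(k^{-\gamma/(2(1-\gamma))})$ for the iterates. To our knowledge, these are the best general results. The corresponding bound on the steps, $O(k^{-1/(2(1-\gamma))})$, is summable only when $\gamma>1/2$.

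For descent methods, the Łojasiewicz inequality gives finite length and better exponents [1, 18]. That theory needs an objective that decreases along the iteration. The augmented Lagrangian serves this purpose under additional smoothness, range, and penalty conditions [21], which are not available in (1.1). Exact rates for some planar splitting problems are computed in [2].

We prove the following for I-ADMM with a fixed penalty and a fixed number of inner steps.

1. If the problem is tame (see Section 1.1), then $\min_{j\le k}K(w^j)=O(1/k)$.
2. If it is subanalytic, then every run has finite length, and (1.2) near the limit gives the rate $O(k^{-\gamma/(1-\gamma)})$ for the iterates. If the $f_i$ also have locally Lipschitz Hessians, the KKT and objective errors of the last iterate are $O(k^{-1/(1-\gamma)})$.
3. If the problem is subanalytic, the KKT pair is unique, and $\gamma<1$ is the best exponent, then these orders for the distance and the KKT error are attained in the worst case over starting points. The exact and inexact iterations therefore have the same worst-case exponent on each such problem.

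The bound $O(1/\sqrt k)$ reflects slow rotations that dissipate almost no energy. Monotonicity prevents two nearby rotations of this kind from having different frequencies. In a tame graph, however, such rotations with arbitrarily small frequencies would form a curve along which the frequency changes. Theorem 4.1 turns this conflict into an estimate.

Three ideas in the proof have earlier sources. The rigidity of lossless motion for contraction semigroups goes back to [6]. Selecting a definable curve of worst points is modeled on [18]. Comparing two discrete trajectories through monotonicity is a device of nonlinear semigroup theory [17].

Section 2 states the algorithm, and Section 3 collects its global convergence properties. Section 4 proves the estimate for the proximal point method. Section 5 derives the rates, and Section 6 examines their sharpness. Calculations specific to I-ADMM are in the Appendix.

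### 1.1. Notation

The letter $c$ denotes a positive constant that may change from line to line and does not depend on the iteration number. The standard inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|u\|_Q^2=\langle u,Qu\rangle$.

A set is *tame* if its intersections with closed balls are all definable in one o-minimal structure on the real field. Subanalytic sets are tame, with the structure of globally subanalytic sets. Problem (1.1) is *tame* if the graphs of all $\nabla f_i$ and $\partial h_i$ are tame in the same structure. It is *subanalytic* if these graphs are subanalytic.

The problem is subanalytic when each $h_i$ is semialgebraic and each $f_i$ is semialgebraic or real analytic. This covers the test problems of [15], second-order cone programs, and semidefinite programs. Definitions that also use exponentials and logarithms give tame problems.

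We use the following standard facts [9].

- **(T1)** First-order formulas built from definable sets describe definable sets. A definable family of nonempty sets has a definable selection.
- **(T2)** The domain of a definable function of one variable splits into finitely many points and open intervals on which the function is $C^1$ and monotone. In a definable family, the number of pieces is uniformly bounded.
- **(T3)** Let $\phi$ be definable for large $t$. If $\phi$ is bounded, then $t\phi'(t)\to0$. If $t^{-a}\le\phi(t)\le t^a$ for some $a$, then $t\phi'(t)/\phi(t)$ is eventually bounded. Both claims follow by integration, since these expressions have limits in $[-\infty,\infty]$ by (T2).
- **(T4)** A positive globally subanalytic function of one variable is asymptotic, at $0$ and at $\infty$, to a constant times a rational power. If $K\ge0$ is continuous and subanalytic with nonempty zero set $\mathcal W^*$, then (1.2) holds on each ball for some $\gamma\in(0,1)$.

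## 2. Algorithm Structure

Choose $\rho>0$, $\alpha,\sigma\in(0,1)$, and matrices $Q_i\succ0$ with $Q_i\succeq A_i^{\mathsf T}A_i$. Let $Q=\operatorname{diag}(Q_i)$. Let $M$ be block lower triangular with $M_{ii}=Q_i$ and $M_{ij}=A_i^{\mathsf T}A_j$ for $j<i$, and put $P=MQ^{-1}M^{\mathsf T}$. The $i$-th subproblem at iteration $k$ is to minimize $f_i+h_i+q_i^k$, where

$$
q_i^k(u)=\frac\rho2\Big\|A_iu+\sum_{j<i}A_jz_j^k+\sum_{j>i}A_jy_j^k-b+\frac{\lambda^k}{\rho}\Big\|^2+\frac\rho2\|u-y_i^k\|^2_{Q_i-A_i^{\mathsf T}A_i}.
$$

Each block is designated either *exact*, or *inexact* with an inner count $l_i\ge1$.

**Algorithm 2.1 (I-ADMM).** Given $x^0,y^0,\lambda^0$, repeat for $k=0,1,\dots$

**Step 1.** For $i=1,\dots,m$, do the following. In an exact block, let $z_i^k=x_i^{k+1}$ solve the subproblem, and put $r_i^k=0$ and $\Gamma_i^{-1}=0$. In an inexact block, set $a^0=u^0=x_i^k$, and for $j=1,\dots,l_i$ compute

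$$
\begin{aligned}
&\theta_j=\frac2{j+1},\qquad \mu_j=\frac{2\zeta_i}{(1-\sigma)j},\qquad \bar a^j=(1-\theta_j)a^{j-1}+\theta_ju^{j-1},\\
&u^j=\arg\min_u\Big\{\langle\nabla f_i(\bar a^j),u\rangle+\frac{\mu_j}2\|u-u^{j-1}\|^2+q_i^k(u)+h_i(u)\Big\},\\
&a^j=(1-\theta_j)a^{j-1}+\theta_ju^j .
\end{aligned}
$$

With $\Gamma(j)=1/(\theta_j\mu_j)$ and $\Gamma_i=\Gamma(l_i)$, set

$$
z_i^k=a^{l_i},\qquad x_i^{k+1}=u^{l_i},\qquad r_i^k=\Gamma_i^{-1}\sum_{j=1}^{l_i}\|u^j-u^{j-1}\|^2 .
$$

**Step 2.** Form $R^k=\sum_ir_i^k$ and the error estimate $\epsilon^k=\|y^k-z^k\|+\|Az^k-b\|+\sqrt{R^k}$.

**Step 3.** Solve $M^{\mathsf T}(y^{k+1}-y^k)=\alpha Q(z^k-y^k)$, and set $\lambda^{k+1}=\lambda^k+\alpha\rho(Az^k-b)$.

We write $w^k=(y^k,\lambda^k)$. This is the algorithm of [15] with known Lipschitz constants, except that [15] selects the inner counts adaptively. The next lemma shows that our asymptotic results for individual runs also cover that rule, for example with $\psi(t)=t$.

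**Lemma 2.2.** *Suppose that at each iteration $k\ge1$, the inner loop of an inexact block stops at the first $l=l_i^k\ge l_i^{k-1}$ for which $\|a^l-x_i^k\|\le\sqrt{\Gamma(l)}\,\psi(\epsilon^{k-1})$. If $\psi(t)\ge c_\psi t$ with $c_\psi>0$, then the inner counts are eventually constant.*

The proof is in the Appendix.

## 3. Global Convergence

The state of the algorithm is $U^k=(y^k,\lambda^k,x^k)$, with the exact blocks of $x^k$ omitted. We equip the state space with the norm

$$
|U|^2=\frac\rho\alpha\|y\|_P^2+\frac1{\alpha\rho}\|\lambda\|^2+\sum_i\Gamma_i^{-1}\|x_i\|^2
$$

and denote the associated inner product by a dot. A pair $(x,\lambda)$ is identified with the state $(x,\lambda,x)$. Pairs then form a subspace $V$, on which $|w|^2=\langle w,Gw\rangle$ for some $G\succ0$. The operator

$$
T(x,\lambda)=G^{-1}\big(\partial\Phi(x)+A^{\mathsf T}\lambda,\ b-Ax\big)
$$

is maximal monotone on $(V,|\cdot|)$, and its zero set is $\mathcal W^*$. Its graph is tame or subanalytic when the problem is.

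The function $K$ is Lipschitz continuous, and it is related to $T$ in two ways. First, nonexpansiveness of the prox operator gives $K(p)\le c|v|$ whenever $v\in T(p)$. Second,

$$
\text{for each }w\text{ there are }p\text{ and }v\in T(p)\text{ with }|p-w|+|v|\le cK(w). \tag{3.1}
$$

To obtain (3.1), let $\hat x$ be the vector of prox values in $K(x,\lambda)$. Take $p=(\hat x,\lambda)$ and $Gv=(x-\hat x+\nabla f(\hat x)-\nabla f(x),\,b-A\hat x)$, where $f=\sum_if_i$.

Our main estimates use only the following property, which is in the spirit of the relative error framework of [23].

**Definition 3.1.** Let $T$ be maximal monotone on a subspace $V$ of a Euclidean space, and suppose that $T$ has a zero. A sequence $U^k$ is *dissipative* if there are $\kappa\ge1$, $\tilde w^k\in V$, and $e_k\ge0$ such that $|U^k-\tilde w^k|\le\kappa e_k$ and

$$
|U^{k+1}-p|^2+e_k^2+2v\cdot(\tilde w^k-p)\le|U^k-p|^2\qquad\text{whenever }v\in T(p). \tag{3.2}
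$$

**Lemma 3.2.** *A dissipative sequence has the following properties.*

*(a) The point $p=(I+T)^{-1}\tilde w^k$ satisfies $|\tilde w^k-p|\le3\kappa e_k$ and $|U^k-p|\le4\kappa e_k$.*

*(b) $e_k/(8\kappa)\le|U^{k+1}-U^k|\le8\kappa e_k$.*

*(c) The distance from $U^k$ to each zero of $T$ is nonincreasing and is at least $e_k$. The sequence converges to a zero $w^*$, and $|U^k-w^*|\le2\operatorname{dist}(U^k,T^{-1}(0))$.*

*(d) If $v\in T(p)$, then $|U^{k+1}-p|\le|U^k-p|+\kappa|v|$.*

*Proof.* With $p$ as in (a) and $v=\tilde w^k-p$, inequality (3.2) gives

$$
|U^{k+1}-p|^2+e_k^2+2|v|^2\le|U^k-p|^2\le(\kappa e_k+|v|)^2 .
$$

This proves (a) and the upper bound in (b). It also gives

$$
e_k^2\le|U^k-p|^2-|U^{k+1}-p|^2\le8\kappa e_k|U^{k+1}-U^k|,
$$

which is the lower bound.

Taking $v=0$ in (3.2) proves the first statement in (c) and shows that $\sum e_k^2<\infty$. By (a) and closedness of the graph, every cluster point is a zero, so the sequence converges. If $\bar w$ is the zero nearest to $U^k$, then $|w^*-\bar w|\le|U^k-\bar w|$. This completes (c).

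For (d), insert $|\tilde w^k-p|\le|U^k-p|+\kappa e_k$ in (3.2), and use $2\kappa e_k|v|-e_k^2\le\kappa^2|v|^2$. ∎

The next lemma extends the decay property of [15] from solutions to arbitrary points of the graph. It and Lemma 3.4 are proved in the Appendix.

**Lemma 3.3.** *The states of I-ADMM form a dissipative sequence with $c^{-1}\epsilon^k\le e_k\le c\,\epsilon^k$. Moreover,*

$$
|U^k-w^k|+K(w^k)+|\Phi(z^k)-\Phi^*|\le c\,\epsilon^k . \tag{3.3}
$$

*The constants $\kappa$ and $c$ are uniform over bounded sets of starting states.*

**Lemma 3.4.** *Let $\Delta_k=|U^{k+1}-U^k|$. If $f_i$ is quadratic in every inexact block, then $\Delta_{k+1}\le\Delta_k$. If these $f_i$ have Lipschitz Hessians near the limit, then $\Delta_{k+1}\le(1+c\Delta_k)\Delta_k$ for large $k$.*

## 4. An Estimate for the Proximal Point Method

In this section, $T$ is any maximal monotone operator on a Euclidean space of dimension $d$. The proximal point iterates are defined by

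$$
v_k:=p_{k-1}-p_k\in T(p_k),\qquad k\ge1 .
$$

**Theorem 4.1.** *Let $0\in T(w^*)$ and $R>0$. If the graph of $T$ is tame, there is a constant $c=c(T,w^*,R)$ such that*

$$
|v_k|\le\frac ck\qquad\text{for all }k\ge1\text{ and }|p_0-w^*|\le R .
$$

*If the graph is subanalytic, then in the same range*

$$
|v_k|\le\frac{c\,|p_0-w^*|}{k}.
$$

We translate so that $w^*=0$, and we put $\beta=1/(64(d+1)^2)$. The first lemma says that a bounded path in finite dimensions must turn by a definite amount on some time scale.

**Lemma 4.2.** *Suppose that $|p_j|\le\delta$ and $|v_j|\le r\le\delta$ for all $j$, and that $|v_{k+1}|\ge r/2>0$. Let $\bar v_n=(p_k-p_{k+n})/n$ be the mean of $v_{k+1},\dots,v_{k+n}$. Then there are integers $1\le n',\ell\le n\le9\delta/r$ such that*

$$
\big|(\bar v_{n'}-\bar v_n)\cdot(p_k-p_{k+\ell})\big|>\beta nr^2 . \tag{4.1}
$$

*Proof.* Let $L=\lceil8\delta/r\rceil$, and suppose that (4.1) fails whenever $n\le L$. The choice $\ell=n$ gives

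$$
\big|\bar v_{n'}\cdot\bar v_n-|\bar v_n|^2\big|\le\beta r^2\qquad(n'\le n\le L). \tag{4.2}
$$

Combining this with the choice $n'=\ell=n-1$ shows that consecutive values of $|\bar v_n|^2$ differ by at most $3\beta r^2$.

We have $|\bar v_1|\ge r/2$ and $|\bar v_L|\le r/4$. Put $\theta=1/(8(d+1))=8(d+1)\beta$. For $0\le i\le d+1$, there is therefore a first index $n_i\le L$ with $|\bar v_{n_i}|^2\le|\bar v_1|^2-i\theta r^2$. These indices satisfy

$$
|\bar v_{n_{i-1}}|^2-|\bar v_{n_i}|^2\ge(\theta-3\beta)r^2 .
$$

Consider the Gram matrix of the $d+1$ vectors $\bar v_{n_{i-1}}-\bar v_{n_i}$. By (4.2), its diagonal entries are at least $(\theta-5\beta)r^2$, and its other entries are at most $4\beta r^2$ in absolute value. Since $\theta-5\beta>4d\beta$, the matrix is strictly diagonally dominant. The vectors are thus independent, which is impossible in dimension $d$. ∎

We record a turn by four points of the graph. The *slack* between graph points $a=(p,v)$ and $a'=(p',v')$ is

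$$
s(a,a')=(v-v')\cdot(p-p')\ge0 .
$$

A *$(\delta,r,t)$-quadruple* consists of graph points $a^i=(p^i,v^i)$, $1\le i\le4$, such that

$$
|p^i|\le\delta,\qquad|v^i|\le r,\qquad|p^i-p^j|\le tr,\qquad\big|(v^1-v^2)\cdot(p^3-p^4)\big|\ge\frac\beta8\,tr^2 .
$$

Its total slack is $\Sigma=\sum_{i<j}s(a^i,a^j)$. In orthonormal coordinates, its *shape* is

$$
\xi=\Big(\frac{p^1}\delta,\dots,\frac{p^4}\delta,\ \frac{v^1}r,\dots,\frac{v^4}r,\ \frac{p^3-p^4}{tr}\Big)\in[-1,1]^{9d}.
$$

The next lemma shows that nearby quadruples with small slack have nearly equal time scales.

**Lemma 4.3.** *Consider a $(\delta,r,t)$-quadruple and a $(\hat\delta,\hat r,\hat t)$-quadruple, where $\hat t=(1+\eta)t$, $0<\eta\le1$, and $\hat r\ge r/2$. Put*

$$
D=\max_i|\hat p^i-p^i|\,\max_i|\hat v^i-v^i| .
$$

*Then, with $c_0=64/\beta$,*

$$
\eta\le c_0\Big(\frac{\Sigma+\hat\Sigma+D}{tr^2}+\|\hat\xi-\xi\|_1\Big). \tag{4.3}
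$$

*Proof.* Introduce the symmetric bilinear form $[(p,v),(p',v')]=v\cdot p'+v'\cdot p$. Expansion gives

$$
\begin{aligned}
s(a^i,\hat a^j)+s(a^j,\hat a^i)&=s(a^i,a^j)+s(\hat a^i,\hat a^j)+[\hat a^i-a^i,\hat a^j-a^j],\\
[a^1-a^2,\hat a^3-\hat a^4]&=s(a^1,\hat a^4)+s(a^2,\hat a^3)-s(a^1,\hat a^3)-s(a^2,\hat a^4).
\end{aligned}
$$

All slacks are nonnegative, so the first identity bounds each slack in the second. Hence

$$
\big|[a^1-a^2,\hat a^3-\hat a^4]\big|\le\Sigma+\hat\Sigma+4D .
$$

The second identity without hats gives $|[a^1-a^2,a^3-a^4]|\le\Sigma$.

Set

$$
X=\frac{p^1-p^2}{tr},\quad Y=\frac{p^3-p^4}{tr},\quad X^*=\frac{v^1-v^2}r,\quad Y^*=\frac{v^3-v^4}r,
$$

and define the hatted vectors in the same way. The two bounds become

$$
\big|(1+\eta)X^*\cdot\hat Y+\hat Y^*\cdot X\big|\le\frac{2(\Sigma+\hat\Sigma+4D)}{tr^2},\qquad
\big|X^*\cdot Y+Y^*\cdot X\big|\le\frac\Sigma{tr^2}.
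$$

Subtract, and use $|X|\le1$, $|X^*|\le2$, and $|X^*\cdot Y|\ge\beta/8$. This yields

$$
\frac{\beta\eta}8\le\frac{8(\Sigma+\hat\Sigma+D)}{tr^2}+4|\hat Y-Y|+|\hat Y^*-Y^*|,
$$

which implies (4.3). ∎

Tameness enters only in the following lemma. Call $(\delta,r,t)$ *admissible* if

$$
0<r\le\delta,\qquad\sqrt{\delta/r}\le t\le18\,\delta/r,
$$

where $\delta=R$ in the tame case and $0<\delta\le R$ in the subanalytic case. Let $\Sigma_*(\delta,r,t)$ be the infimum of the total slack over all $(\delta,r,t)$-quadruples, with $\inf\emptyset=\infty$. Define

$$
\Lambda(\delta,r,t)=\frac{t^2r^3}{\delta\,\Sigma_*(\delta,r,t)}\in[0,\infty].
$$

Only a bounded part of the graph is involved, so these objects are definable.

**Lemma 4.4.** *There are $t_0$ and $c$, independent of $\delta$ and $r$, such that $\sum_t\Lambda(\delta,r,t)\le c$. The sum is over the powers of two $t\ge t_0$ for which $(\delta,r,t)$ is admissible.*

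*Proof.* **Step 1: each term is bounded.** Let $\Lambda^*(t)$ be the supremum of $\Lambda$ over the admissible triples with time scale $t$. Suppose that $\Lambda^*$ is unbounded on every half-line. By (T2), $g(t)=\frac12\min\{\Lambda^*(t),t\}$ tends to infinity. By (T1), for large $t$ we can select $\delta(t)$, $r(t)$, and a quadruple, all definably, with

$$
\Sigma(t)\le\frac{t^2r^3}{\delta g}.
$$

The functions $g$ and $r/\delta$ lie between two powers of $t$, since $1\le g\le t$ and $t^{-2}\le r/\delta\le18/t$. The same holds for $\delta$: it is constant in the tame case, and (T4) applies in the subanalytic case. By (T3), the quantities $tg'/g$, $tr'/r$, and $t\delta'/\delta$ are bounded, and $t\xi'(t)\to0$.

Compare the quadruples at $t$ and $\hat t=(1+\eta)t$, where

$$
\eta=\frac{tr}{\delta\sqrt g}\le\frac{18}{\sqrt g}\to0 .
$$

Between these parameters, $g$, $r$, and $\delta$ change by factors $1+O(\eta)$, and $\xi$ changes by $o(\eta)$. Consequently, $D=O(\eta^2\delta r)$ and $\hat\Sigma=O(t^2r^3/(\delta g))$. Lemma 4.3 gives

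$$
\eta\le O\Big(\frac{tr}{\delta g}+\frac{\eta^2\delta}{tr}\Big)+o(\eta)=O\Big(\frac\eta{\sqrt g}\Big)+o(\eta),
$$

a contradiction. Hence $\Lambda\le c$ for all admissible triples with $t\ge t_0$.

**Step 2: the sum is bounded.** For each such triple that has a quadruple, $\Sigma_*>0$ by Step 1. Select definably a quadruple with $\Sigma\le2\Sigma_*$.

Now fix $\delta$ and $r$. By (T2), at most $c$ points cut the range of $t$ into open intervals of two types. On the first type there is no quadruple, and $\Lambda=0$. On the second, $\Lambda$ and all coordinates of $\xi$ are monotone.

Let $t$ be a power of two with $[t,2t]$ inside an interval of the second type, and put $\nu_t=\|\xi(2t)-\xi(t)\|_1$. Since the shapes lie in a fixed cube, $\sum_t\nu_t\le c$. Call $[t,2t]$ *regular* if also $\nu_t\le1/(8c_0)$. At most $c$ of these intervals are not regular.

Consider a regular interval. Let $\Lambda_t^-$ be the minimum of $\Lambda$ on it, and put $\vartheta=tr/\delta$. Divide the interval into $J$ equal parts. On one part, $\xi$ changes by at most $\nu_t/J$ in the $\ell_1$ norm. The quadruples at the two ends of that part satisfy

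$$
\frac1{2J}\le\eta\le1,\qquad\Sigma+\hat\Sigma\le\frac{16t^2r^3}{\delta\Lambda_t^-},\qquad D\le\frac{\delta r\nu_t}{J^2}.
$$

Lemma 4.3 therefore gives

$$
\frac1{2J}\le\frac{16c_0\vartheta}{\Lambda_t^-}+\frac{c_0\nu_t}{\vartheta J^2}+\frac1{8J}.
$$

With $J=1+\lfloor8c_0\nu_t/\vartheta\rfloor$, the middle term is at most $1/(8J)$. Hence

$$
\Lambda_t^-\le64c_0\vartheta J\le c\,(tr/\delta+\nu_t).
$$

The sum of the right side over all regular intervals is at most $c$, because $t\le18\delta/r$.

If $[t/2,t]$ and $[t,2t]$ are both regular, monotonicity shows that $\Lambda(\delta,r,t)$ equals $\Lambda_{t/2}^-$ or $\Lambda_t^-$. At most $c$ other powers of two contribute a nonzero term, and Step 1 bounds each of them. ∎

*Proof of Theorem 4.1.* Write $s_{ij}=(v_i-v_j)\cdot(p_i-p_j)$. For $j,\ell\ge1$,

$$
|p_{j-1}-p_{j-1+\ell}|^2-|p_j-p_{j+\ell}|^2=2s_{j,j+\ell}+|v_j-v_{j+\ell}|^2 .
$$

The case $\ell=1$ shows that $|v_j|$ is nonincreasing. Let $r=|v_1|$, which we may assume positive. Summing over $j$ gives

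$$
\sum_{j\ge1}\big(2s_{j,j+\ell}+|v_j-v_{j+\ell}|^2\big)\le\ell^2r^2 . \tag{4.4}
$$

Take $\delta=R$ in the tame case and $\delta=|p_0|$ in the subanalytic case. Since $0\in T(0)$, we have $|p_j|\le\delta$ and $r\le\delta$. We claim that

$$
\#\{k\ge0:|v_{k+1}|\ge r/2\}\le c\,\delta/r . \tag{4.5}
$$

For each $k$ in this set, choose $n',\ell,n$ from Lemma 4.2. Let $t(k)$ be the least power of two that is at least $n$, so that $t(k)\le18\delta/r$. Put $t_1=\max\{t_0,32/\beta,\sqrt{\delta/r}\}$.

**Case 1: $t(k)\le t_1$.** Inequality (4.1) implies $|\bar v_{n'}-\bar v_n|>\beta r$. By the Cauchy–Schwarz inequality,

$$
\sum_{j=k+1}^{k+n-1}|v_{j+1}-v_j|^2>\beta^2r^2/t_1 .
$$

Each $j$ occurs for at most $t_1$ values of $k$. By (4.4) with $\ell=1$, this case contains at most $t_1^2/\beta^2\le c\delta/r$ indices.

**Case 2: $t(k)=t>t_1$.** Here $(\delta,r,t)$ is admissible and $n>t/2>16/\beta$. Choose $j_1$ uniformly from $\{k+1,\dots,k+n'\}$ and $j_2,j_3,j_4$ uniformly from $\{k+1,\dots,k+t\}$, all independently. Consider

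$$
Z=(v_{j_1}-v_{j_2})\cdot(p_k-p_{k+\ell}).
$$

We have $|Z|\le2nr^2$. Conditional on $j_2\le k+n$, an event of probability at least $1/2$, the mean of $Z$ exceeds $\beta nr^2$ in absolute value. Hence $|Z|\ge\beta nr^2/2$ with probability at least $\beta/8$.

The events $|j_3-k|\le\beta n/16$ and $|j_4-k-\ell|\le\beta n/16$ each have probability at least $\beta/64$. When all three events occur,

$$
\big|(v_{j_1}-v_{j_2})\cdot(p_{j_3}-p_{j_4})\big|\ge\beta nr^2/4\ge\beta tr^2/8 .
$$

The four graph points then form a $(\delta,r,t)$-quadruple. Their expected total slack is therefore at least $c^{-1}\Sigma_*(\delta,r,t)$.

To bound the same expectation from above, define

$$
B_t(j)=\frac1t\sum_{i\ge1,\ |i-j|\le t}s_{ij},\qquad
B_t^*(k)=\sup_{L\ge1}\frac1L\sum_{j=k+1}^{k+L}B_t(j).
$$

In each of the six pairs of indices, at least one index is uniform on $\{k+1,\dots,k+t\}$. Thus each expected slack is at most $B_t^*(k)$, and $B_t^*(k)\ge c^{-1}\Sigma_*$.

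By (4.4), $\sum_jB_t(j)\le t^2r^2$. The discrete Hardy–Littlewood maximal inequality states that $\#\{k:B_t^*(k)\ge a\}\le(c/a)\sum_jB_t(j)$ for $a>0$. Consequently,

$$
\#\{k:t(k)=t\}\le\frac{c\,t^2r^2}{\Sigma_*(\delta,r,t)}=c\,\frac\delta r\,\Lambda(\delta,r,t).
$$

Summing over $t$ with Lemma 4.4 proves (4.5).

Finally, split the iterations $1,\dots,k$ into stages. A new stage begins when the residual falls below half its value at the start of the current stage. By (4.5), a stage with initial residual $r'$ has at most $c\delta/r'$ iterations. Read backward, the initial residuals are at least $|v_k|,2|v_k|,4|v_k|,\dots$. Hence $k|v_k|\le2c\delta$. ∎

## 5. Sublinear Convergence Rates

Theorem 4.1 yields a Łojasiewicz-type inequality for dissipative sequences. The role of the objective is played by the remaining dissipation

$$
S_k=\sum_{j\ge k}e_j^2 .
$$

**Lemma 5.1.** *Let $U^k$ be dissipative, let $0\in T(w^*)$, and let $|U^0-w^*|\le R$.*

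*(a) If the graph of $T$ is tame, then $\min_{k\le j<2k}e_j\le c/k$ for $k\ge1$.*

*(b) Suppose that the graph is subanalytic and $|U^k-w^*|\le Ce_k^\gamma$ for all $k$. If $0<\gamma<1$, then for $k\ge1$,*

$$
\min_{k\le j<2k}e_j\le c\,k^{-1/(1-\gamma)},\qquad\sum_{j\ge k}e_j\le c\,k^{-\gamma/(1-\gamma)} .
$$

*If $\gamma=1$, then $e_k$ converges to zero R-linearly.*

*The constants depend only on $T,w^*,R,\kappa$ and, in (b), on $C$ and $\gamma$.*

*Proof.* Fix $k$, and start the proximal point method at $p_0=\tilde w^k$. Apply (3.2) at iteration $i=k+j-1$ with the graph point $(p_j,v_j)$. Since $p_{j-1}=p_j+v_j$, we obtain

$$
\begin{aligned}
|U^{i+1}-p_j|^2&\le|U^i-p_{j-1}|^2-e_i^2+2v_j\cdot(U^i-\tilde w^i)-|v_j|^2\\
&\le|U^i-p_{j-1}|^2-\tfrac12e_i^2+2\kappa^2|v_j|^2 .
\end{aligned}
$$

Summation gives

$$
S_k\le2\kappa^2e_k^2+4\kappa^2\sum_{j\ge1}|v_j|^2 .
$$

By Lemma 3.2, $|v_j|\le|v_1|\le3\kappa e_k$ and $|p_0-w^*|\le(1+\kappa)|U^k-w^*|$. Let $\delta_k=R$ in case (a), and let $\delta_k=|U^k-w^*|$ in case (b). Theorem 4.1, on the ball of radius $(1+\kappa)R$, gives $|v_j|\le c\delta_k/j$. Since $\sum_{j\ge1}\min\{a,a'/j\}^2\le2aa'$ and $e_k\le\delta_k$, it follows that

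$$
S_k\le c\,\delta_k\,e_k . \tag{5.1}
$$

Put $\gamma=0$ in case (a). In both cases, $S_k\le ce_k^{1+\gamma}$. Because $e_k^2=S_k-S_{k+1}$,

$$
S_k-S_{k+1}\ge c^{-1}S_k^{1+a},\qquad a=\frac{1-\gamma}{1+\gamma}.
$$

If $\gamma=1$, this is geometric decay. Otherwise, convexity of $t\mapsto t^{-a}$ gives $S_{k+1}^{-a}-S_k^{-a}\ge a/c$ as long as $S_{k+1}>0$. Hence $S_k\le ck^{-(1+\gamma)/(1-\gamma)}$, and

$$
\min_{k\le j<2k}e_j\le(S_k/k)^{1/2}\le ck^{-1/(1-\gamma)},\qquad
\sum_{k\le j<2k}e_j\le(kS_k)^{1/2}\le ck^{-\gamma/(1-\gamma)} .
$$

When $\gamma>0$, add the last estimate over $k,2k,4k,\dots$. ∎

By (3.3), every bound on $\epsilon^k$ below also bounds the KKT error $K(w^k)$, the objective error $|\Phi(z^k)-\Phi^*|$, and the infeasibility $\|Az^k-b\|$.

**Theorem 5.2.** *If problem (1.1) is tame, then Algorithm 2.1 satisfies*

$$
\min_{j\le k}\epsilon^j\le c/k,
$$

*uniformly over each bounded set of starting states. If $f_i$ is quadratic in every inexact block, then $\epsilon^k\le c/k$.*

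*Proof.* The first claim follows from Lemmas 3.3 and 5.1(a). For the second, $\epsilon^k$ is comparable to $\Delta_k$ by Lemma 3.2(b), and $\Delta_k$ is nonincreasing by Lemma 3.4. ∎

**Theorem 5.3.** *Let problem (1.1) be subanalytic, and consider a run of Algorithm 2.1 with limit $w^*$. Let $\gamma\in(0,1)$ be any exponent for which (1.2) holds near $w^*$; at least one exists. Then the run has finite length, and*

$$
\|w^k-w^*\|\le\sum_{j\ge k}\|w^{j+1}-w^j\|=O\big(k^{-\gamma/(1-\gamma)}\big),\qquad
\min_{j\le k}\epsilon^j=O\big(k^{-1/(1-\gamma)}\big).
$$

*If, in every inexact block, $f_i$ has a Lipschitz Hessian near the limit, then*

$$
\epsilon^k=O\big(k^{-1/(1-\gamma)}\big).
$$

*The constants may depend on the run.*

*Proof.* The function $K$ is continuous and subanalytic, so $\gamma$ exists by (T4). For large $k$, Lemma 3.2(c), (1.2), and (3.3) give

$$
|U^k-w^*|\le2|U^k-w^k|+cK(w^k)^\gamma\le c\,e_k^\gamma . \tag{5.2}
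$$

Apply Lemma 5.1(b) to a tail of the run. Together with Lemma 3.2(b), this proves the first two estimates.

In particular, $\sum\Delta_k<\infty$, so $\prod(1+c\Delta_k)<\infty$. Under the Hessian assumption, Lemma 3.4 now gives $\Delta_k\le c\Delta_j$ for all large $j\le k$. The last estimate follows from the bound on the minimum in Lemma 5.1(b). ∎

For $\gamma=1/2$, the theorem gives distance $O(1/k)$ and KKT error $O(1/k^2)$. The standard argument gives $O(1/\sqrt k)$ and $O(1/k)$.

The same proof applies to averaged maps, that is, maps $F=(1-a)I+aF_0$ with $F_0$ nonexpansive and $0<a<1$.

**Corollary 5.4.** *Let $F$ be an averaged map on a Euclidean space with a fixed point, and let $U^{k+1}=F(U^k)$.*

*(a) If the graph of $F$ is tame, then $|U^{k+1}-U^k|=O(1/k)$.*

*(b) If the graph is subanalytic, every orbit has finite length. If, in addition, $\operatorname{dist}(U,\operatorname{Fix}F)\le C|U-F(U)|^\gamma$ near the limit $w^*$ with $0<\gamma<1$, then*

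$$
|U^k-w^*|=O\big(k^{-\gamma/(1-\gamma)}\big),\qquad|U^{k+1}-U^k|=O\big(k^{-1/(1-\gamma)}\big).
$$

*Proof.* The map $(I+F_0)/2$ is the resolvent of a maximal monotone operator $B$ [10]. Put $T=2aB$, whose graph is an invertible linear image of the graph of $F$. Let $\tilde w^k=(I+B)^{-1}U^k$ and $g=U^k-\tilde w^k$. Then $2ag\in T(\tilde w^k)$ and $U^{k+1}=U^k-2ag$, so

$$
|U^{k+1}-p|^2=|U^k-p|^2-4a(1-a)|g|^2-4a\,g\cdot(\tilde w^k-p).
$$

By monotonicity, the orbit is dissipative with $e_k^2=4a(1-a)|g|^2$. Its step lengths are nonincreasing. Now apply Lemma 5.1, using (T4) and Lemma 3.2(c) for part (b). ∎

For semialgebraic data, the corollary covers the Douglas–Rachford sequence that underlies classical two-block ADMM [10]. It also covers the primal-dual hybrid gradient method under its usual strict stepsize condition [11].

## 6. Sharpness of the Rates

Suppose that (1.1) is subanalytic and $\mathcal W^*=\{w^*\}$. The function

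$$
\varphi(t)=\min\{K(w):\|w-w^*\|=t\}
$$

is positive for $t>0$, and $\varphi(t)\le ct$. By (T4), $\varphi(t)\sim c\,t^{1/\gamma}$ as $t\to0$ for a rational $\gamma\in(0,1]$. This is the best exponent in (1.2), and it does not depend on the algorithm.

**Theorem 6.1.** *Let (1.1) be subanalytic with a unique KKT pair $w^*$ and best exponent $\gamma$. Fix $R>0$, and consider all runs of Algorithm 2.1 with $x^0=y^0$ and $\|w^0-w^*\|\le R$. If $\gamma=1$, they converge R-linearly. If $\gamma<1$, then*

$$
\sup_{w^0}\|w^k-w^*\|=\Theta\big(k^{-\gamma/(1-\gamma)}\big),\qquad
\sup_{w^0}\,\min_{j\le k}K(w^j)=\Theta\big(k^{-1/(1-\gamma)}\big).
$$

*This holds for every choice of $\rho,\alpha,\sigma,Q$, of the inner counts, and of the exact blocks.*

*Proof.* All iterates lie in one ball, on which (1.2) holds by compactness. Thus (5.2) holds for every $k$ with a constant common to all runs. Lemma 5.1(b) gives the upper bounds and the case $\gamma=1$.

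For the lower bounds, apply (3.1) at $w^0$ and then Lemma 3.2(d). This gives

$$
\|w^j-w^0\|\le c\,k\,K(w^0)\qquad\text{for }j\le k,\ k\ge1 .
$$

Let $t=c_1k^{-\gamma/(1-\gamma)}$, and choose $w^0$ attaining $\varphi(t)$. If $c_1$ is small, then $t\le R$ and $ck\varphi(t)\le t/2$. Hence $\|w^j-w^*\|\ge t/2$ for all $j\le k$. By (1.2), also $K(w^j)\ge c^{-1}t^{1/\gamma}$ for these $j$. ∎

The lower bound uses the familiar observation that a small residual forces slow movement, which also underlies the necessity of error bounds for linear convergence [19].

The next example shows that a Hölder error bound in finite dimensions is not enough for Theorem 4.1 or Corollary 5.4. It is a general monotone operator, not an instance of (1.1).

**Example 6.2.** Fix $\gamma\in(0,1)$ and put $a=(1-\gamma)/\gamma$. Define $\delta_1=1$, $\omega_j=\delta_j^a$, and $\delta_{j+1}=\omega_j\delta_j/4$. Let $\omega(r)$ equal $\omega_j$ on $[2\delta_{j+1},\delta_j]$, equal $1$ for $r\ge1$, and interpolate linearly in between. On $\mathbb C=\mathbb R^2$, set $T(0)=0$ and

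$$
T(p)=\Big(\frac{g(r)}r+\mathrm i\,\omega(r)\Big)p,\qquad r=|p|,\qquad g(r)=\Big(\frac12\int_0^rs^3\omega'(s)^2\,ds\Big)^{1/2}.
$$

The map $T$ is continuous, and it is locally Lipschitz away from $0$. In the polar frame, the symmetric part of its Jacobian has diagonal entries $g'$ and $g/r$ and off-diagonal entries $r\omega'/2$. This matrix is positive semidefinite, so $T$ is maximal monotone. Since $\omega(r)\ge(r/2)^a$ for $r\le1$, we have $|p|\le c|T(p)|^\gamma$ on the unit disc.

On $[\delta_j/2,\delta_j]$, integration gives $g^2\le2\omega_j^2\delta_{j+1}^2$, and therefore $g/r\le\omega_j^2$. The proximal point iterates satisfy

$$
|p_{k-1}|^2=(r+g(r))^2+r^2\omega(r)^2,\qquad r=|p_k| .
$$

The right side increases with $r$, and it is at most $(1+4\omega_j^2)r^2$ on that interval. Consequently, for all large $j$, every nonzero orbit has at least $c^{-1}\delta_j^{-2a}$ iterates with modulus in $[\delta_j/2,\delta_j]$. Each of them has residual at least $\delta_j^{1+a}/2$.

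It follows that, for infinitely many $k$,

$$
|p_k|\ge c^{-1}k^{-\gamma/(2(1-\gamma))},\qquad|v_k|\ge c^{-1}k^{-1/(2(1-\gamma))}.
$$

Thus the exponent in [3, 20] cannot be improved without further structure. For $\gamma\le1/2$ these orbits have infinite length, and for $\gamma<1/2$ their residuals are not $O(1/k)$.

## 7. Conclusion

On a fixed tame problem, I-ADMM reaches KKT error $\varepsilon$ within $O(1/\varepsilon)$ iterations, without restarts, anchoring, or averaging of the outer iterates. On a subanalytic problem, its runs have finite length, and a Hölder error bound yields twice the previously known exponent. When the KKT pair is also unique, this exponent is exact and does not depend on the number of inner steps.

The analysis has four limits:

- The constant in Theorem 4.1 is not explicit. By [14], it cannot be independent of the operator.
- The matching lower bound is proved for a unique KKT pair, and in the worst case over starting points.
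- The last-iterate residual bounds need the assumptions on $f_i$ in Theorems 5.2 and 5.3.
- The line search and growing penalty variants of [15] are not covered.

## 8. Appendix: Proofs for Sections 2 and 3

**Proof of Lemma 3.3.** We begin with the inner estimate of [15]. Fix an inexact block, drop its index, and put $F=f+h+q$. For $u\in\operatorname{dom}h$, the optimality condition for $u^j$ is

$$
\langle\nabla f(\bar a^j)+\mu_j(u^j-u^{j-1})+\nabla q(u^j),\,u^j-u\rangle\le h(u)-h(u^j). \tag{8.1}
$$

We have $a^j-\bar a^j=\theta_j(u^j-u^{j-1})$ and $\zeta\theta_j\le(1-\sigma)\mu_j$. Smoothness and convexity of $f$ therefore give

$$
f(a^j)\le(1-\theta_j)f(a^{j-1})+\theta_j\big[f(u)+\langle\nabla f(\bar a^j),u^j-u\rangle\big]+\frac{(1-\sigma)\theta_j\mu_j}2\|u^j-u^{j-1}\|^2 .
$$

Combine this with (8.1), convexity of $h+q$, and $\nabla^2q=\rho Q$. The result is

$$
\begin{aligned}
F(a^j)-F(u)\le{}&(1-\theta_j)\big(F(a^{j-1})-F(u)\big)-\frac{\rho\theta_j}2\|u^j-u\|_Q^2\\
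&+\frac{\theta_j\mu_j}2\big(\|u^{j-1}-u\|^2-\|u^j-u\|^2-\sigma\|u^j-u^{j-1}\|^2\big),
\end{aligned}
$$

where the first term on the right is absent for $j=1$. Multiply by $2\Gamma(j)$ and sum, using $(1-\theta_j)\Gamma(j)=\Gamma(j-1)$ with $\Gamma(0)=0$:

$$
2\Gamma(l)\big(F(a^l)-F(u)\big)+\sum_{j=1}^l\Big(\frac\rho{\mu_j}\|u^j-u\|_Q^2+\sigma\|u^j-u^{j-1}\|^2\Big)\le\|u^0-u\|^2-\|u^l-u\|^2 . \tag{8.2}
$$

The point $a^l$ is the convex combination of the $u^j$ with weights $1/(\mu_j\Gamma(l))$. Restore the index and write $\Phi_i=f_i+h_i$. Jensen's inequality gives

$$
2\big[\Phi_i(z_i^k)-\Phi_i(u)+\langle\nabla q_i^k(z_i^k),z_i^k-u\rangle\big]+\sigma r_i^k\le\Gamma_i^{-1}\big(\|x_i^k-u\|^2-\|x_i^{k+1}-u\|^2\big). \tag{8.3}
$$

In an exact block, (8.3) is the optimality condition for $z_i^k$.

Now put

$$
s=y^k-z^k,\qquad g=Az^k-b,\qquad\tilde\lambda=\lambda^k+\rho(g+As),\qquad\tilde w^k=(z^k,\tilde\lambda).
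$$

Then $\nabla q_i^k(z_i^k)=A_i^{\mathsf T}\tilde\lambda-\rho(Ms)_i$. For $p=(x',\lambda')$ and $v\in T(p)$, the subgradient inequality gives

$$
v\cdot(\tilde w^k-p)\le\Phi(z^k)-\Phi(x')+\langle\tilde\lambda,A(z^k-x')\rangle-\langle g,\tilde\lambda-\lambda'\rangle .
$$

Let $E=\rho\langle Ms,z^k-x'\rangle-\langle g,\tilde\lambda-\lambda'\rangle$. Summing (8.3) with $u=x_i'$ yields

$$
2v\cdot(\tilde w^k-p)+\sigma R^k\le2E+\sum_i\Gamma_i^{-1}\big(\|x_i^k-x_i'\|^2-\|x_i^{k+1}-x_i'\|^2\big).
$$

By Step 3, the $(y,\lambda)$ part of $|U^k-p|^2-|U^{k+1}-p|^2$ equals

$$
2E+2\rho\big(\langle Ms,s\rangle+\langle g,g+As\rangle\big)-\alpha\rho\big(\|s\|_Q^2+\|g\|^2\big).
$$

Since $M+M^{\mathsf T}\succeq Q+A^{\mathsf T}A$, the middle term is at least $\rho(\|s\|_Q^2+\|g\|^2)$. This proves (3.2) with

$$
e_k^2=\rho(1-\alpha)\big(\|s\|_Q^2+\|g\|^2\big)+\sigma R^k,
$$

and $e_k$ is comparable to $\epsilon^k$. In each inexact block, $\|z_i^k-x_i^k\|^2\le l_i\Gamma_ir_i^k$. Hence $|U^k-\tilde w^k|$ and $|U^k-w^k|$ are at most $ce_k$, and the sequence is dissipative.

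The bound $K(w^k)\le ce_k$ follows from Lemma 3.2(a) and the Lipschitz continuity of $K$. For $(x^*,\lambda^*)\in\mathcal W^*$, summing (8.3) with $u=x_i^*$ and using boundedness of the iterates gives $\Phi(z^k)-\Phi^*\le ce_k$. The opposite bound follows from $\Phi(z^k)-\Phi^*\ge-\langle\lambda^*,g\rangle$. ∎

**Proof of Lemma 3.4.** Let a hat denote the difference between a quantity at iteration $k+1$ and the same quantity at iteration $k$. These differences obey the linear updates of the algorithm with $b=0$. Let $\hat q_i$ be the subproblem quadratic formed from $\hat y,\hat z,\hat\lambda$ and $b=0$.

In an exact block, monotonicity of $\partial\Phi_i$ gives $\langle\nabla\hat q_i(\hat z_i),\hat z_i\rangle\le0$. This is (8.3) for the differences, with $\Phi_i=0$ and $u=0$.

In an inexact block, put $H=\nabla^2f_i(x_i^k)$, so that $0\preceq H\preceq\zeta_iI$. All inner points of the two iterations lie within $c(\Delta_k+\Delta_{k+1})$ of $x_i^k$. Subtract the two optimality conditions for $u^j$ and use monotonicity of $\partial h_i$. For large $k$, this gives

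$$
\langle H\hat{\bar a}^j+\mu_j(\hat u^j-\hat u^{j-1})+\nabla\hat q_i(\hat u^j),\,\hat u^j\rangle\le c(\Delta_k+\Delta_{k+1})^3 .
$$

If $f_i$ is quadratic, this holds for all $k$ with right side zero. Apart from the error on the right, it is (8.1) for $f(u)=\frac12\langle u,Hu\rangle$, $h=0$, and the comparison point $u=0$.

The proof of (3.2) used the minimizing property of $u^j$ only through (8.1). Repeating it with $p=v=0$ gives

$$
\Delta_{k+1}^2\le\Delta_k^2+c(\Delta_k+\Delta_{k+1})^3,
$$

with no error term in the quadratic case. Hence $\Delta_{k+1}-\Delta_k\le c(\Delta_k+\Delta_{k+1})^2$. Since $\Delta_k\to0$, eventually $\Delta_{k+1}\le2\Delta_k$, and the claim follows. ∎

**Proof of Lemma 2.2.** Here $c$ is independent of the inner counts. Let $\bar x_i^k$ be the exact solution of the subproblem, and put $d_i^k=\|x_i^k-\bar x_i^k\|$. In an inexact block, (8.2) with $u=\bar x_i^k$ gives

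$$
\|a^l-\bar x_i^k\|\le c\,d_i^k/l,\qquad\|u^l-\bar x_i^k\|\le c\,d_i^k/\sqrt l . \tag{8.4}
$$

The subproblem is strongly convex and has a subgradient at $u^1$ of norm at most $c\|u^1-u^0\|$. Therefore $d_i^k\le c\|u^1-u^0\|\le c\,l_i^k\epsilon^k$, and (8.4) gives

$$
\|z_i^k-\bar x_i^k\|\le c\,\epsilon^k,\qquad\|x_i^{k+1}-\bar x_i^k\|\le c\sqrt{l_i^k}\,\epsilon^k .
$$

We show by induction on $i$ that $\|z_i^{k+1}-z_i^k\|\le c\epsilon^k$. By Step 3 and the induction hypothesis, the linear coefficient of $q_i^k$ changes by at most $c\epsilon^k$ in one iteration. Thus $\|\bar x_i^{k+1}-\bar x_i^k\|\le c\epsilon^k$, which settles the case of an exact block. In an inexact block, it follows that $d_i^{k+1}\le c\sqrt{l_i^k}\,\epsilon^k$. Then (8.4) and $l_i^{k+1}\ge l_i^k$ give $\|z_i^{k+1}-\bar x_i^{k+1}\|\le c\epsilon^k$, which completes the induction.

At iteration $k+1$, every $l\ge l_i^k$ now satisfies

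$$
\frac{\|a^l-x_i^{k+1}\|}{\sqrt{\Gamma(l)}}\le\frac{c\,d_i^{k+1}}l\le\frac{c\,\epsilon^k}{\sqrt l}.
$$

The stopping test is passed once $l\ge\max\{l_i^k,(c/c_\psi)^2\}$. The inner counts are therefore bounded nondecreasing sequences of integers. ∎
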